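\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\XHat}{\hat{\mathbf{X}}}
\newcommand{\THat}{\hat{\mathcal{T}}}
\newcommand{\nF}[1]{\|#1\|_F}

\begin{document}
\title{A Short Proof of the Reconstruction Guarantee for Fusion of Multiple Measurement Vector Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit MMV-FACS, the scheme of Deepa, Ambat, and Hari for fusing several estimates of a jointly sparse signal. Their main theorem bounds the reconstruction error and gives a condition under which fusion improves on a participating algorithm. We prove both parts by following the measurement residual instead of the intermediate coefficient errors. By Pythagoras' theorem, the fused estimate has a near-minimal residual among the sparse matrices on the union of the estimated supports, and a four-line computation turns this into an error bound. The proof is self-contained and needs no additional hypothesis. It also improves the dependence on the restricted isometry constant $\delta$ from $(1-\delta)^{-2}$ to $(1-\delta)^{-1}$, which is the correct order for the noise term.
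\end{abstract}

\section{Introduction}
In the Multiple Measurement Vector (MMV) problem of compressed sensing \cite{Cotter}, one observes
\begin{equation*}
\mathbf{b}^{(l)}=\A\mathbf{x}^{(l)}+\mathbf{w}^{(l)},\qquad l=1,\dots,L,
\end{equation*}
where $\A\in\mathbb{R}^{M\times N}$ is known and $\mathbf{w}^{(l)}$ is noise. The signals $\mathbf{x}^{(l)}$ are concentrated on the same $K$ unknown coordinates and are to be recovered together. Greedy \cite{Cotter}, convex \cite{Tropp}, and Bayesian \cite{Wipf} methods are available, and which of them does best varies from one instance to another.

Ambat \emph{et al.} \cite{FACS,CoMACS} addressed this difficulty for $L=1$ through Fusion of Algorithms for Compressed Sensing (FACS), and Deepa \emph{et al.} \cite{Deepa} extended the scheme to all $L$ under the name MMV-FACS. It runs several algorithms, fits the data by Least Squares (LS) on the union of their supports, keeps the $K$ largest rows, and fits again. The main result of \cite{Deepa}, Theorem~1 there, is a guarantee for arbitrary signals and noise under the Restricted Isometry Property (RIP).

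The proof in \cite{Deepa}, the only one known to us, follows the analyses of CoSaMP \cite{CoSaMP} and Subspace Pursuit \cite{SP}. It expands the error of each LS fit through a pseudo-inverse, controls the resulting terms by bounds from \cite{CoSaMP} on pseudo-inverses and on the near-orthogonality of disjoint sets of columns, and links the two fits by estimating the signal on the discarded rows. Refined analyses of these steps, such as \cite{Song}, also track the coefficient errors stage by stage.

In this paper, we replace the three estimates, for fitting, pruning, and refitting, by one comparison of residuals (Lemma~\ref{lem:residual}). We never estimate the error of the first fit or the signal on the discarded rows, and we use neither pseudo-inverse bounds nor near-orthogonality.

The ingredients have precedents. It is classical that keeping the largest coefficients in a Riesz basis gives a near-best approximation. Cohen \emph{et al.} \cite[Cor.~2.4]{CDD} show that pruning the output of orthogonal matching pursuit preserves a near-best residual. Jain \emph{et al.} \cite[Sec.~5]{JTK} analyse fitting, pruning, and refitting through the value of the objective function, and Lemma~\ref{lem:residual} should be regarded as an LS, row-sparse form of that idea. Passing from a residual to an error by RIP is also standard; see, e.g., \cite{Zhang}. Our contribution is the observation that this route gives the entire theorem of \cite{Deepa} in a few lines, with smaller constants.

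\subsection*{Notations:}
For $\U\in\mathbb{R}^{N\times L}$, $\supp(\U)$ indexes the non-zero rows, and $\U$ is $s$-sparse if $|\supp(\U)|\le s$. We obtain $\U_{\mathcal S}\in\mathbb{R}^{N\times L}$ by zeroing the rows outside $\mathcal S$, and $\U^K$ by zeroing all but the $K$ rows of largest $\ell_2$-norm, with ties going to the smaller index. Complements $\mathcal S^c$ are taken in $\{1,\dots,N\}$. We write $\nF{\U}$ for the Frobenius norm and $\|\U\|_{2,1}$ for the sum of the $\ell_2$-norms of the rows.

\section{Problem Formulation}
Collecting the $L$ observations as columns gives
\begin{equation}
\B=\A\X+\W,\qquad \X\in\mathbb{R}^{N\times L},\quad \B,\W\in\mathbb{R}^{M\times L}.
\end{equation}
The sparsity level $K\ge1$ is given, while $\X$ and $\W$ are arbitrary. The Signal-to-Reconstruction-Error Ratio (SRER) of an estimate $\XHat$ is $\nF{\X}^2/\nF{\X-\XHat}^2$. The SRER gain of one estimate over another is the quotient of their SRERs.

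The matrix $\A$ satisfies RIP of order $s$ with constant $\delta_s\in[0,1)$ if
\begin{equation}\label{eq:ripdef}
(1-\delta_s)\|\mathbf u\|_2^2\le\|\A\mathbf u\|_2^2\le(1+\delta_s)\|\mathbf u\|_2^2
\end{equation}
for every vector $\mathbf u$ with at most $s$ non-zero entries.

\section{Fusion of Algorithms for the MMV Problem}\label{sec:fusion}
For $i=1,\dots,P$, the $i^{\text{th}}$ participating algorithm returns a set $\THat_i$ and an estimate $\XHat_i$ supported in $\THat_i$. Put $\Gamma=\bigcup_i\THat_i$ and $R=|\Gamma|$, where $R\le M$. Algorithm~\ref{alg} states the scheme of \cite{Deepa}. The two fits are written there as $\A_\Gamma^\dagger\B$ and $\A_{\THat}^\dagger\B$, with pseudo-inverses of column sub-matrices. We need only the minimization problems that they solve, whose solutions are unique under the RIP assumed below.

\begin{algorithm}
\caption{MMV-FACS \cite{Deepa}}\label{alg}
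\textbf{Inputs:} $\A$, $\B$, $K$, and $\Gamma$.
\begin{algorithmic}[1]
\State $\V=\argmin\{\nF{\B-\A\U}:\supp(\U)\subseteq\Gamma\}$;
\State $\THat=\supp(\V^K)$;
\State $\XHat=\argmin\{\nF{\B-\A\U}:\supp(\U)\subseteq\THat\}$;
\end{algorithmic}
\textbf{Outputs:} $\THat$ and $\XHat$.
\end{algorithm}

\section{Theoretical Studies of MMV-FACS}
Throughout, $\A$ satisfies RIP of order $R+K$, and we abbreviate
\begin{equation*}
\delta=\delta_{R+K},\qquad \alpha=\sqrt{1-\delta},\qquad \beta=\sqrt{1+\delta}.
\end{equation*}
Summing \eqref{eq:ripdef} over columns gives
\begin{equation}\label{eq:rip}
\alpha\nF{\U}\le\nF{\A\U}\le\beta\nF{\U}\qquad\text{for every $(R+K)$-sparse }\U.
\end{equation}

\begin{lem}\label{lem:residual}
For every $K$-sparse $\Y$ supported in $\Gamma$,
\begin{equation*}
\nF{\B-\A\XHat}\le\frac{\beta}{\alpha}\,\nF{\B-\A\Y}.
\end{equation*}
\end{lem}
\noindent\textit{Proof:} See Appendix~\ref{app:residual}.

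\medskip
The next lemma is needed only for signals that are not exactly sparse. It is the row version \cite[Lemma~1]{Deepa} of \cite[Prop.~3.5]{CoSaMP}. We prove it with the block decomposition used in those papers, omitting their convex hulls.

\begin{lem}\label{lem:tail}
For every $\HH\in\mathbb{R}^{N\times L}$,
\begin{equation*}
\nF{\A\HH}\le\beta\left(\nF{\HH}+\frac{\|\HH\|_{2,1}}{\sqrt{R+K}}\right).
\end{equation*}
\end{lem}
\noindent\textit{Proof:} See Appendix~\ref{app:tail}.

\subsection{Performance Analysis for Arbitrary Signals and Noise}
Parts i) and ii) below are Theorem~1 of \cite{Deepa}, with the original constants. The last sentence is the improvement that comes with our proof.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:fusion}, let $\A$ satisfy RIP of order $R+K$ with constant $\delta$, and put $\HH=\X-\X^K$.
\begin{enumerate}
\item[i)] Reconstruction error:
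\begin{equation*}
\nF{\X-\XHat}\le C_1\nF{\HH}+C_2\|\HH\|_{2,1}+C_3\nF{\X_{\Gamma^c}}+\nu\nF{\W},
\end{equation*}
where
\begin{equation*}
\nu=\frac{3-\delta}{(1-\delta)^2},\quad C_1=1+\nu\beta,\quad
C_2=\frac{\nu\beta}{\sqrt{R+K}},\quad C_3=\frac{1+\delta}{(1-\delta)^2}.
\end{equation*}
\item[ii)] SRER gain: Suppose that $\X_{\Gamma^c}$ and $\X_{\THat_i^c}$ are non-zero, and define
\begin{gather*}
\eta_i=\frac{\nF{\X_{\Gamma^c}}}{\nF{\X_{\THat_i^c}}},\qquad
\zeta=\frac{\nF{\W}}{\nF{\X_{\Gamma^c}}},\\
\xi=\frac{(3\beta+1)\nF{\HH}}{3\nF{\X_{\Gamma^c}}}
+\frac{\beta\,\|\HH\|_{2,1}}{\sqrt{R+K}\,\nF{\X_{\Gamma^c}}},\qquad
D=1+\delta+3\zeta+3\xi.
\end{gather*}
The SRER gain of $\XHat$ over $\XHat_i$ is at least $\bigl((1-\delta)^2/(D\eta_i)\bigr)^2$, which exceeds one if $\eta_i<(1-\delta)^2/D$.
\end{enumerate}
Both parts remain true when $(1-\delta)^2$ is replaced throughout by $1-\delta$, and $3-\delta$ by $2$.
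\end{thm}

\begin{proof}
Since $(1-\delta)^2\le1-\delta$ and $2\le3-\delta$, it suffices to prove the improved version.

i) Let $\Z=\X^K$ and $\epsilon=\nF{\B-\A\Z}=\nF{\A\HH+\W}$. The matrix $\Z-\XHat$ is $(R+K)$-sparse, and $\Z_\Gamma$ is $K$-sparse and supported in $\Gamma$. Hence
\begin{align*}
\alpha\nF{\Z-\XHat}
&\le\nF{\A\Z-\A\XHat} &&\text{(using \eqref{eq:rip})}\\
&\le\epsilon+\nF{\B-\A\XHat} &&\text{(triangle inequality)}\\
&\le\epsilon+\frac{\beta}{\alpha}\nF{\B-\A\Z_\Gamma} &&\text{(using Lemma~\ref{lem:residual})}\\
&\le\epsilon+\frac{\beta}{\alpha}\bigl(\epsilon+\beta\nF{\Z_{\Gamma^c}}\bigr)
&&\text{(using $\Z_\Gamma=\Z-\Z_{\Gamma^c}$ and \eqref{eq:rip}).}
\end{align*}
Multiply by $\alpha$. As $\alpha+\beta\le\sqrt{2(\alpha^2+\beta^2)}=2$ and $\nF{\Z_{\Gamma^c}}\le\nF{\X_{\Gamma^c}}$, we get
\begin{equation}\label{eq:core}
(1-\delta)\nF{\Z-\XHat}\le(1+\delta)\nF{\X_{\Gamma^c}}+2\epsilon.
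\end{equation}
Now $\X=\Z+\HH$ and $\epsilon\le\nF{\W}+\nF{\A\HH}$, so Lemma~\ref{lem:tail} gives
\begin{align}
(1-\delta)\nF{\X-\XHat}\le{}&(1+\delta)\nF{\X_{\Gamma^c}}+2\nF{\W}\nonumber\\
&+(1-\delta+2\beta)\nF{\HH}+\frac{2\beta}{\sqrt{R+K}}\|\HH\|_{2,1}.\label{eq:main}
\end{align}
Division by $1-\delta$ yields the improved form of i).

ii) In \eqref{eq:main}, the noise term is at most $3\zeta\nF{\X_{\Gamma^c}}$ and the second line is at most $3\xi\nF{\X_{\Gamma^c}}$. Since $\XHat_i$ vanishes outside $\THat_i$,
\begin{equation*}
(1-\delta)\nF{\X-\XHat}\le D\nF{\X_{\Gamma^c}}
=D\eta_i\nF{\X_{\THat_i^c}}\le D\eta_i\nF{\X-\XHat_i}.
\end{equation*}
Also $\XHat\ne\X$, because $\X_{\Gamma^c}\ne\mathbf 0$. The gain $\nF{\X-\XHat_i}^2/\nF{\X-\XHat}^2$ is therefore at least $\bigl((1-\delta)/(D\eta_i)\bigr)^2$.
\end{proof}

\subsection{Exactly $K$-sparse Signals}
If $\X$ is $K$-sparse, then $\Z=\X$ and $\epsilon=\nF{\W}$, so the error bound is already \eqref{eq:core} and rests on Lemma~\ref{lem:residual} alone. In particular, $\XHat=\X$ when $\supp(\X)\subseteq\Gamma$ and $\W=\mathbf 0$, which is \cite[Prop.~1]{Deepa}.

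\subsection*{Remark:}
For every $\delta\in(0,1)$, the noise coefficient $2/(1-\delta)$ is within a factor of four of the best possible. To see this, take $K=L=1$, $\Gamma=\{1,2\}$, $c=\sqrt{1-\delta^2}$, and
\begin{equation*}
\A=\begin{bmatrix}c&\delta&0\\0&1&0\\0&0&1\end{bmatrix},\qquad
\X=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad
\W=\begin{bmatrix}c\\0\\0\end{bmatrix}.
\end{equation*}
The eigenvalues of $\A^T\A$ are $1$ and $1\pm\delta$, so $\delta_3=\delta$. Here $\HH=\X_{\Gamma^c}=\mathbf 0$, and Algorithm~\ref{alg} gives $\V=(1,1,0)^T$, $\THat=\{1\}$, and $\XHat=(1+\delta/c,0,0)^T$. Since $c+\delta\ge1$,
\begin{equation*}
\frac{\nF{\X-\XHat}}{\nF{\W}}\ge\frac{c+\delta}{c^2}\ge\frac{1}{1-\delta^2}\ge\frac{1}{2(1-\delta)}.
\end{equation*}
For an example with $M<N$, replace the last diagonal entry of $\A$ by any wide block satisfying RIP of order $3$ with constant $\delta$, and pad $\X$ and $\W$ with zeros.

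\section{Conclusions}
We derived the error bound and the SRER gain of MMV-FACS from one property of the scheme: its residual is at most $\sqrt{(1+\delta)/(1-\delta)}$ times that of any $K$-sparse matrix on the union of the estimated supports. This removes the stage-by-stage error analysis and saves a factor of $1-\delta$ in the constants. The average-case analysis in \cite{Deepa} is a separate result and was not considered here.

\appendices
\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
Keeping the $K$ largest rows gives a best $K$-sparse approximation in the Frobenius norm, so $\nF{\V-\V^K}\le\nF{\V-\Y}$. Both differences are supported in $\Gamma$, so \eqref{eq:rip} gives
\begin{equation*}
\nF{\A(\V-\V^K)}\le\frac{\beta}{\alpha}\nF{\A(\V-\Y)}.
\end{equation*}
By Step~1 of Algorithm~\ref{alg}, $\B-\A\V$ is orthogonal, in the Frobenius inner product, to $\A\U$ for every $\U$ supported in $\Gamma$. Therefore
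\begin{align*}
\nF{\B-\A\XHat}^2
&\le\nF{\B-\A\V^K}^2 &&(\because\ \V^K\text{ is feasible in Step~3})\\
&=\nF{\B-\A\V}^2+\nF{\A(\V-\V^K)}^2 &&\text{(Pythagoras)}\\
&\le\frac{\beta^2}{\alpha^2}\Bigl(\nF{\B-\A\V}^2+\nF{\A(\V-\Y)}^2\Bigr) &&(\because\ \beta\ge\alpha)\\
&=\frac{\beta^2}{\alpha^2}\nF{\B-\A\Y}^2 &&\text{(Pythagoras).}\tag*{$\blacksquare$}
\end{align*}

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $s=R+K$. List the row indices in order of non-increasing row norm of $\HH$, and cut the list into consecutive blocks $\mathcal I_0,\mathcal I_1,\dots$ of size $s$, the last possibly shorter. For $j\ge1$, each row norm in $\mathcal I_j$ is at most the average row norm in $\mathcal I_{j-1}$, so $\nF{\HH_{\mathcal I_j}}\le\|\HH_{\mathcal I_{j-1}}\|_{2,1}/\sqrt s$. Applying \eqref{eq:rip} to each block,
\begin{equation*}
\nF{\A\HH}\le\beta\sum_{j\ge0}\nF{\HH_{\mathcal I_j}}
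\le\beta\left(\nF{\HH}+\frac{\|\HH\|_{2,1}}{\sqrt s}\right).\tag*{$\blacksquare$}
\end{equation*}

\end{document}
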